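# Beyond the Oracle Term: Learning the Task Set in Sequential Linear Bandits with Non-Stationary Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for sequential linear bandits with an $r$-dimensional representation charge $r\sqrt N$ for each task of $N$ rounds. This is the worst-case cost of an oracle that knows the representation. We show that an agent can compete with a stronger oracle, one that knows the set of tasks. We identify an explicit quantity $\Phi_N$ that governs this oracle's regret on every finite task set when switches are unannounced. We then give an algorithm that attains it, up to logarithmic factors, a learning cost, and a per-task cost independent of $N$. The representation may change at unknown times, and no diversity or detectability assumption is needed. Under the assumptions of Qin et al. (2021), the oracle term of their bound disappears. Lower bounds show that $\Phi_N$ cannot be improved, and that the learning cost is necessary when the number of distinct tasks is at most the ambient dimension. The algorithm is not computationally efficient.

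## 1. Introduction and Problem Setup

Qin et al. (2021) study $S$ linear bandit tasks in $\mathbb R^d$, played in sequence for $N$ rounds each. The tasks form $n_c$ consecutive blocks, and the $D_i$ tasks of block $i$ lie in an unknown subspace of dimension at most $r$. Assuming that tasks are diverse and switches are detectable, they prove

$$
\mathbb ER_T=\tilde O\Big(Sr\sqrt N+\sum_{i=1}^{n_c}dr\sqrt{D_iN}+Sn_{\rm tsd}+Sn_{\rm rsd}\Big),\tag{1}
$$

where the last two terms pay for switch detection.

The first term dominates on long sequences and is usually regarded as unavoidable. But tasks are drawn from a task set, and this set carries more information than its span. An agent that has learned the set only has to recognize the current task. We determine what recognition costs for each finite set, and we show how to reach that cost without knowing the set.

**Related Work** The closest results are (1) and its journal version (Qin et al., 2022). For one representation and announced switches, Yang et al. (2022) state the bound $\tilde O(Sr\sqrt N+d\sqrt{rSN})$, which matches the lower bound of Yang et al. (2021). Duong et al. (2024) point out a gap in that proof and give a weaker guarantee without task diversity. Duong et al. (2026) improve the latter to $\tilde O(Sr\sqrt N+d(SN)^{2/3}+Sd^2+rN)$ in polynomial time. All these bounds contain $Sr\sqrt N$.

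Khosravi and Huo (2026) treat changing subspaces under a linear dynamical model, with a $T^{2/3}$ learning term. Finite task sets have been studied for finitely many arms (Azar et al., 2013; Maillard and Mannor, 2014). Our quantity $\Phi_N$ is modeled on the decision-estimation coefficient of Foster et al. (2021), which measures the difficulty of a *known* model class. Here the class must itself be learned.

**Problem Setup** At round $t\le T$ the agent picks $x_t$ in the unit ball of $\mathbb R^d$, $d\ge2$, and observes $y_t=x_t^\top\theta_t+\eta_t$. The noise is conditionally centered and $1$-sub-Gaussian, and $\phi\le\|\theta_t\|\le1$ for a constant $\phi>0$. A linear change of variables and a rescaling reduce the ellipsoidal setting of Qin et al. (2021) to this one. The regret is

$$R_T=\sum_{t=1}^T\big(\|\theta_t\|-x_t^\top\theta_t\big).$$

We write $g(\theta)=\theta/\|\theta\|$ and let $g(0)$ be any unit vector.

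The sequence $(\theta_t)$ is fixed before play. It consists of $S$ tasks, each an interval of at most $N$ rounds on which $\theta_t$ is constant. Consecutive tasks may coincide.

**Assumption 1 (Non-Stationary Representation)** *The tasks form $n_c$ consecutive blocks. Block $i$ has $D_i$ tasks, and the set $\mathcal T_i$ of their parameters spans a subspace of dimension $r_i\le r\le d$.*

Let $K_i=|\mathcal T_i|$, so that $r_i\le K_i\le D_i$. The agent knows only $d$, $r$ and $T$, and no switch is announced. The symbols $\tilde O$ and $\lesssim$ hide powers of $\log(dT)$ and constants depending on $\phi$.

For a distribution $\mu$ on a finite set $\mathcal T$, let $m_\mu$ and $\Sigma_\mu$ be its mean and covariance. The *recognition cost* of $\mathcal T$ is

$$
\Phi_N(\mathcal T)=\sup_\mu\ \min\Big\{N\operatorname{tr}\Sigma_\mu,\ \ \frac1{\|\Sigma_\mu\|},\ \ \frac{\operatorname{tr}\Sigma_\mu}{m_\mu^\top\Sigma_\mu m_\mu}\Big\},\tag{2}
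$$

where a fraction with zero denominator is $+\infty$. The three entries price three responses to uncertainty: ignoring it, exploring its most variable direction, and learning from the rewards of the greedy action. If $\mathcal T$ spans $r$ dimensions, the product of the first two entries is at most $rN$. Hence

$$\Phi_N(\mathcal T)\le\sqrt{rN}.\tag{3}$$

**Contributions** First, we give an algorithm whose regret satisfies

$$
\mathbb ER_T\lesssim\underbrace{\sum_iD_i\,\Phi_N(\mathcal T_i)}_{\text{task-set oracle}}+\underbrace{\sum_ir\sqrt{d(d+K_i)D_iN}}_{\text{cost of learning}}+\underbrace{Sdr}_{\text{switches}} .
$$

When $K_i\le d$, the learning term is the one in (1). The same algorithm has a second guarantee that is worst-case optimal in $K_i$, apart from the switching term. Second, we prove that even an agent that knows the task set must pay $\Phi_N$ per task, up to a logarithm and a small additive term. Third, we prove that an agent competing with this oracle must pay $dr\sqrt{D_iN}$ for learning.

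## 2. Task-Set Learning and Transfer Algorithm

Our algorithm, TSLT, consists of a series of *runs*, each starting from scratch. A run has a budget $b$ and a *tuning*. The tuning specifies a mode (task-set or subspace), a rank $\hat r\in\{\min(2^j,r):j\ge0\}$, and powers of two $\hat K,\hat D,\gamma,1/\pi$ in $[1,b]$ with $\gamma\ge2\hat r$ and $\pi\le1/2$.

Let $\Lambda=\lceil C_0\ln(dT)\rceil$ for a large absolute constant $C_0$, and let $\mathcal E=\{2^{-j}:0\le j\le\lceil\log_2T\rceil\}$.

**Task Prediction** Let $\mathcal N$ be a finite family of $\hat K$-tuples in the unit ball. It is chosen to approximate every such tuple of rank at most $\hat r$ to within $1/(\gamma T)$ in each vector. Discretizing a basis and the coefficients gives $\ln|\mathcal N|\lesssim\hat r(d+\hat K)$.

Let $\mathcal S$ contain all sequences $(\vartheta_t)_{t\le T}$ that have at most $\hat D$ constant pieces and take their values in a single tuple of $\mathcal N$. The prediction $w_t$ is the average of $\vartheta_t$ over $\mathcal S$ with weights proportional to

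$$\exp\Big(-\tfrac1{16}\sum_{s<t}(y_s-x_s^\top\vartheta_s)^2\Big).$$

The sum includes only the rounds of the current run that lie outside probes.

**Transfer** Given a prediction $w$, call $u$ *admissible* if $\|u\|\le1$ and $\|u-w\|^2\le1/\gamma$. An *advice* is a pair $(u,A)$ with $u$ admissible, $A\succeq0$ and $\operatorname{tr}A\le\hat r/\gamma$. To follow it, the agent plays each vector of an orthonormal eigenbasis of $A$ with probability equal to its eigenvalue, and plays $g(u)$ otherwise. The *cost* $c\ge0$ and *information* $\iota\ge0$ of the advice at $\theta$ are defined by

$$c^2=\|\theta-u\|^2+\operatorname{tr}A,\qquad \iota^2=3\gamma\,(\theta-w)^\top A(\theta-w).$$

Online regression bounds the total information. It therefore suffices to find advice whose cost is covered by its information, following the principle of Foster et al. (2021). Advice comes from a finite class $\mathcal H$ of hypotheses.

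- In *task-set mode*, $\mathcal H=\mathcal N$. Hypothesis $h$ gives an advice minimizing $\max_{\theta\in h}\{c^2-\iota^2-f_w(\theta)\}$, where
$$f_w(\theta)=\min_{u'\text{ admissible}}\big\{\gamma\langle u',\theta-w\rangle^2+10^{-5}\|\theta-u'\|^2\big\}.$$
This term accounts for what greedy play reveals, whichever hypothesis is followed.
- In *subspace mode*, $\mathcal H$ consists of the subsets of $[T]$ of size at most $d\Lambda$. Form a matrix from the records $Y_s$, $s\in h$, stored so far by Algorithm 2. Let $V_h$ be the span of its leading $\hat r$ left singular vectors, omitting zero singular values. The advice is $u=w$ and $A=P/(2\gamma)$, where $P$ projects onto $V_h+\mathbb Rw$.

Ties are broken by fixed measurable rules.

**Learning** Probes test the advice of all hypotheses at once. They are launched at random on all scales, as in Auer et al. (2019), and drive a weighted-majority update (Littlestone and Warmuth, 1994). Duong et al. (2024) likewise combine random exploration with exponential weights, over subspaces.

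**Algorithm 1** Probe($\varepsilon$)

1. Draw $G$ uniformly from $\{\pm\Lambda^{-1/2}\}^{\Lambda\times d}$. Play each normalized row for $d\Lambda/\varepsilon^2$ rounds. Rescale the mean rewards to obtain an estimate $z$ of $G\theta$.
2. Play each coordinate vector for $q=\hat r\Lambda^2/\varepsilon^2$ rounds. Let $\hat\theta$ be the vector of mean rewards.
3. For each advice, set $\hat c=(\|z-Gu\|^2+\operatorname{tr}A)^{1/2}$, and let $\hat\iota$ be its information at $\hat\theta$.

A probe lasts $\tau/\varepsilon^2$ rounds, where $\tau=d(\hat r+1)\Lambda^2$.

**Algorithm 2** A run

Start with uniform weights $p$ on $\mathcal H$. Repeat the following *step*, indexed by its first round $t$.

1. Compute $w_t$ and the advice of every hypothesis. Draw $h_t\sim p$ and follow its advice for one round.
2. Select at most one $\varepsilon\in\mathcal E$, each with probability $\pi\varepsilon^2$. If one is selected, run Probe($\varepsilon$) on the advice from line 1. Then:
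   - *flag* every hypothesis with $\hat c-2\hat\iota>4\varepsilon$, halve its weight, and renormalize;
   - raise an *alarm* if $h_t$ has $\hat c>2\varepsilon$;
   - store the record $Y_t=\sqrt q\,\hat\theta$.
3. Stop if the run has had at least $\pi b$ alarms or at least $b/(\pi d\hat r)$ steps.

**The Main Algorithm: TSLT** Alarms measure accumulated regret, so a run stops after losing about $b$. We schedule budgets by the universal restart sequence of Luby et al. (1993), with regret in place of running time.

In cycle $k=1,2,\dots$, for each $j\ge0$ such that $2^j$ divides $k$, TSLT performs one run of every tuning with budget $b=2^j\cdot2dr$. Play ends at round $T$.

**Theorem 1 (Upper bound for the regret)** *Under Assumption 1, TSLT satisfies*

$$\mathbb ER_T=\tilde O\Big(Sdr+\sum_{i=1}^{n_c}\min\{U_i,U_i'\}\Big),$$

*where*

$$
\begin{aligned}
U_i&=D_i\,\Phi_N(\mathcal T_i)+r_i\sqrt{d(d+K_i)D_iN},\\
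U_i'&=D_i\sqrt{r_iN}+r_i\sqrt{K_iD_iN}+d\sqrt{r_iD_iN}.
\end{aligned}
$$

The algorithm behind (1) explores a task for $d\sqrt N$ rounds, so it requires $N\ge d^2$. In that range $Sdr\le Sr\sqrt N$. Since $K_i\le D_i$, the bound through $U_i'$ alone implies (1), with no detection terms and with $d\sqrt r$ in place of $dr$. The bound through $U_i$ can remove the oracle term altogether.

**Corollary 1 (Separated tasks)** *Suppose that $|g(\theta)^\top(\theta'-\theta)|\ge\kappa$ for all distinct $\theta,\theta'$ in each $\mathcal T_i$, as required by Assumption 2 of Qin et al. (2021). Then $K_i\le(1+2/\kappa)^r$ and*

$$\mathbb ER_T=\tilde O\Big(\sum_ir\sqrt{d(d+K_i)D_iN}+Sr\,(d+\kappa^{-2})\Big).$$

For example, fix $d,r,\kappa,n_c$ and let $S=N=\sqrt T$. The corollary gives $\tilde O(\sqrt T)$, whereas (1) gives $\tilde O(T^{3/4})$. Thus the lower bound $\Omega(Sr\sqrt N)$ quoted by Qin et al. (2021), which concerns unrestricted tasks, does not hold under their separation condition.

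**Lower bounds.**

**Theorem 2** *Let the noise be standard Gaussian, and let $C$ be a sufficiently large constant depending on $\phi$. The following statements hold for every agent.*

*(a) Let $\mathcal T$ be any finite task set that spans $r$ dimensions and has $\Phi_N(\mathcal T)\ge C(r+\ln N)$. Let $D,N\ge2$. Even if the agent knows $\mathcal T$, some sequence of at most $D$ tasks from $\mathcal T$ forces expected regret $\Omega(D\Phi_N(\mathcal T)/\ln N)$.*

*(b) Let $r\ge64$, $d\ge r^2$, $N\ge r$ and $1\le Q\le r/(8\log_2r)$. For some $D=\Theta(rd^2/(Q^2\log^3r))$, there is a sequence of $D$ tasks whose task set $\mathcal T$ has rank at most $r$ and at most $d$ elements, and on which*

$$\mathbb ER_T=\Omega\big(D\sqrt{rN}\big)=\Omega\Big(\frac{Q\,D\,\Phi_N(\mathcal T)}{\log r}+\frac{dr\sqrt{DN}}{Q\log^{3/2}r}\Big).$$

*(c) Let $2\le r\le K\le D$ and $r<d$, and let $N/d^2$ exceed a large constant. Some sequence of at most $D$ tasks, with rank at most $r$ and at most $K$ distinct parameters, forces*

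$$\mathbb ER_T=\Omega\big(D\sqrt{rN}/\ln N+r\sqrt{KDN}+d\sqrt{rDN}\big).$$

Part (a) matches the oracle term of $U_i$ set by set, and part (c) matches $U_i'$. In part (b), take $d=r^2$, $N=d^4$ and $Q=r^{\epsilon/2}$ for a fixed $\epsilon\in(0,1)$. It follows that no agent guarantees $\tilde O(D\Phi_N+Ddr+dr^{1-\epsilon}\sqrt{DN})$. In particular, the oracle term of $U_i$ cannot be combined with the learning terms of $U_i'$.

## 3. Conclusions and Future Work

The per-task cost of sequential transfer is governed by the geometry of the task set through (2). An agent can reach this cost while the task set and its representation change without notice.

Several questions remain open. TSLT enumerates exponentially many hypotheses. We have not shown that the term $Sdr$ is necessary, or that the dependence of $U_i$ on $K_i$ is tight when $K_i>d$. Finally, Theorem 2(a) uses tasks of unequal lengths, and an oracle promised equal lengths can do better on some sets.

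## References

D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.

P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

M. G. Azar, A. Lazaric, and E. Brunskill. Sequential transfer in multi-armed bandit with finite set of models. *NeurIPS*, 2013.

M.-F. Balcan, A. Blum, and S. Vempala. Efficient representations for lifelong learning and autoencoding. *COLT*, 2015.

T. Duong, Z. Wang, and C. Zhang. Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. *NeurIPS*, 2024.

T. Duong, Z. Wang, and C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

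A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.

H. Khosravi and X. Huo. Catching a moving subspace: Low-rank bandits beyond stationarity. arXiv:2605.20269, 2026.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.

O.-A. Maillard and S. Mannor. Latent bandits. *ICML*, 2014.

Y. Qin, T. Menara, S. Oymak, S. Ching, and F. Pasqualetti. Non-stationary representation learning in sequential multi-armed bandits. *ICML Workshop on Reinforcement Learning Theory*, 2021.

Y. Qin, T. Menara, S. Oymak, S. Ching, and F. Pasqualetti. Non-stationary representation learning in sequential linear bandits. *IEEE Open Journal of Control Systems*, 2022.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

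J. Yang, W. Hu, J. D. Lee, and S. S. Du. Impact of representation learning in linear bandits. *ICLR*, 2021.

J. Yang, Q. Lei, J. D. Lee, and S. S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.

# Appendix

## A. General Instrumental Lemmas

For $\|x\|\le1$ and any $u$,

$$\|\theta\|-x^\top\theta\ge\tfrac{\|\theta\|}2\|x-g(\theta)\|^2,\qquad \|g(u)-g(\theta)\|\le\frac{2\|u-\theta\|}{\|\theta\|}.\tag{4}$$

The first relation is an equality when $\|x\|=1$. Following an advice therefore has expected regret at most $2c^2/\phi$.

Statements about a run are conditional on the history at its start. Write $e_t=\theta_t-w_t$. Let $(u_t,A_t)$ be the advice followed at step $t$, with cost $c_t$ and information $\iota_t$ at $\theta_t$.

A run *covers* block $i$ if it starts in that block and has $\hat r\ge r_i$, $\hat K\ge K_i$ and $\hat D\ge D_i$. For such a run, sums and counts range over its steps $t$ in block $i$.

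**Lemma 1 (Prediction)** *Let $\Gamma=64(1+\ln|\mathcal S|)\lesssim\hat D+\hat r(d+\hat K)$. A covering run satisfies*

$$\mathbb E\sum_t\iota_t^2\le3\gamma\Gamma,\qquad \mathbb E\sum_tf_{w_t}(\theta_t)\le2\gamma\Gamma+10^{-5}\,\mathbb E\sum_tc_t^2 .$$

**Proof** This is the standard exponential-weights argument. Put $\psi=x_t^\top(\vartheta_t-\theta_t)\in[-2,2]$. Up to a common factor, step $t$ multiplies the weight of $\vartheta$ by $\exp(-\psi^2/16+\psi\eta_t/8)$.

Let $\mathsf E$ denote averaging under the current normalized weights, and let $\bar\psi=\mathsf E\psi=-x_t^\top e_t$. Factor out $\exp(\bar\psi\eta_t/8)$, whose logarithm has mean zero. By Jensen's inequality and sub-Gaussianity, the expected increment of the log total weight is at most

$$\ln\mathsf E\,e^{-\psi^2/16+(\psi-\bar\psi)^2/128}\le\frac{\bar\psi^2}{64}+\ln\mathsf E\,e^{-3\psi^2/64}\le\frac{\bar\psi^2}{64}-\frac{\mathsf E\psi^2}{32}\le-\frac{\bar\psi^2}{64}.$$

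Some sequence in $\mathcal S$ is within $1/T$ of the truth throughout the block. Starting from total weight one, the expected final log weight is thus at least $-\ln|\mathcal S|-1$. Hence $\mathbb E\sum_t(x_t^\top e_t)^2\le\Gamma$.

Since $\operatorname{tr}A_t\le1/2$ and $\|u_t\|\le1$, the mean of $(x_t^\top e_t)^2$ given the advice is at least $\frac12\langle u_t,e_t\rangle^2+e_t^\top A_te_t$. Both claims follow, the second by taking $u'=u_t$ in the definition of $f_{w_t}$. ∎

Let $\rho_t$ count the rounds from $t$ to the end of its task, inclusive. The sum of $1/\rho_t$ over one task is at most $1+\ln T$.

A probe in step $t$ *fits* if $\tau/\varepsilon^2<\rho_t$. It is *sound* for an advice if it fits and

$$|\hat c-c|\le c/2+\varepsilon,\qquad|\hat\iota-\iota|\le\varepsilon .$$

Substituting these inequalities into the two tests shows that, on a sound probe,

$$
\begin{aligned}
\varepsilon\le(c-4\iota)/15&\ \Rightarrow\ \text{flag}\ \Rightarrow\ \varepsilon\le\tfrac32(c-\iota)\ \Rightarrow\ \varepsilon^2\le\tfrac94(c^2-\iota^2),\\
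\varepsilon\le c_t/7&\ \Rightarrow\ \text{alarm}\ \Rightarrow\ \varepsilon\le\tfrac32c_t .
\end{aligned}\tag{5}
$$

Let $\Pr_t$ denote probability given everything through line 1 of step $t$.

**Lemma 2 (Probes)** *Fix an advice and a number $a\ge0$, both determined by that history. Let $E$ be an event that can occur only if step $t$ launches a probe.*

*(i) If $a\le1$ and $E$ holds on every sound probe with $\varepsilon\le a$, then $a^2\le8(\Pr_t[E]/\pi+\tau/\rho_t)$.*

*(ii) If $E$ fails on every sound probe with $\varepsilon>a$, then $\Pr_t[E]/\pi\le2a^2+3\tau/\rho_t$.*

**Proof** Consider a fitting probe. Each of the following inequalities fails with probability at most $2e^{-\Omega(\Lambda)}$:

- a given entry of $z-G\theta_t$ has magnitude at most $\varepsilon/\sqrt\Lambda$;
- a given unit eigenvector $v$ of $A$ satisfies $\langle v,\hat\theta-\theta_t\rangle^2\le\Lambda/q$;
- $\big|\|G(\theta_t-u)\|-\|\theta_t-u\|\big|\le\|\theta_t-u\|/2$.

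The first two are sub-Gaussian tail bounds. The third is the Johnson–Lindenstrauss bound for a fixed vector (Achlioptas, 2003). Together they imply soundness, since $|\hat\iota-\iota|^2\le3\gamma\operatorname{tr}(A)\Lambda/q\le\varepsilon^2$. For large $C_0$, a fitting probe is therefore unsound with probability at most $1/(2T)$.

For (i), we may assume $a^2>8\tau/\rho_t$. Some $\varepsilon\in\mathcal E$ lies in $(a/2,a]$. That probe fits, is launched with probability at least $\pi a^2/4$, and is sound with probability at least $1/2$.

For (ii), use $\sum_{\varepsilon\le s}\varepsilon^2\le\frac43s^2$. Sound probes contribute at most $\frac43\pi a^2$. Probes that do not fit have $\varepsilon^2\le\tau/\rho_t$ and contribute at most $\frac43\pi\tau/\rho_t$. The remaining probes contribute at most $\pi/T$. ∎

## B. Supporting Result for Task-Set Mode

**Lemma 3** *Suppose a run in task-set mode covers block $i$ and has $\gamma\ge10^7\Phi$, where $\Phi=\Phi_N(\mathcal T_i)$. Then some $h^*\in\mathcal H$ gives, for every prediction $w$, an advice satisfying*

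$$c^2-\iota^2\le\Phi/N+f_w(\theta)+O(1/T)\qquad\text{for all }\theta\in\mathcal T_i .$$

**Proof** The function $\Psi=c^2-\iota^2-f_w(\theta)$ is $O(\gamma)$-Lipschitz in $\theta$ on the unit ball. Let $h^*$ approximate a listing of $\mathcal T_i$ to within $1/(\gamma T)$. It suffices to prove

$$\min_{(u,A)}\max_{\theta\in\mathcal T_i}\Psi\le\Phi/N .$$

The set of advice is compact and convex, and $\Psi$ is continuous and convex on it. By the minimax theorem, we only need an advice with $\mathbb E_\mu\Psi\le\Phi/N$ for each distribution $\mu$ on $\mathcal T_i$.

Fix $\mu$, with mean $m$ and covariance $\Sigma$. Put $e=\theta-w$ and

$$M=\mathbb E_\mu ee^\top=\Sigma+(m-w)(m-w)^\top,\qquad\lambda=\|M\| .$$

*Case $\lambda\ge1/\gamma$.* Take $u=w$ and $A=(\hat r/\gamma)vv^\top$, where $v$ is a top unit eigenvector of $M$. Since $M$ has rank at most $2\hat r$,

$$\mathbb E_\mu c^2\le2\hat r\lambda+\hat r/\gamma\le3\hat r\lambda=\mathbb E_\mu\iota^2 .$$

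As $f_w\ge0$, we get $\mathbb E_\mu\Psi\le0$.

*Case $\lambda<1/\gamma$.* Now $m$ is admissible. Take $u=m$ and $A=0$, so that $\mathbb E_\mu\Psi=\operatorname{tr}\Sigma-\mathbb E_\mu f_w$. We are done if $\operatorname{tr}\Sigma\le\Phi/N$. Otherwise the first two entries of (2) exceed $\Phi$, so

$$\operatorname{tr}\Sigma\le\Phi\,m^\top\Sigma m\le\Phi\,\mathbb E_\mu\langle m,e\rangle^2 .$$

Let $u'=u'(\theta)$ attain $f_w(\theta)$. We have $\|e\|\le\|\theta-u'\|+\gamma^{-1/2}$. Also, $\|m-u'\|$ is at most $2\gamma^{-1/2}$ and at most $\|\theta-u'\|+\|\theta-m\|$. Therefore

$$|\langle m-u',e\rangle|\le\gamma^{-1/2}\big(3\|\theta-u'\|+\|\theta-m\|\big).$$

Using $(3a+a')^2\le12a^2+4a'^2$, we obtain

$$\operatorname{tr}\Sigma\le2\Phi\,\mathbb E_\mu\langle u',e\rangle^2+\frac{24\Phi}\gamma\,\mathbb E_\mu\|\theta-u'\|^2+\frac{8\Phi}\gamma\operatorname{tr}\Sigma .$$

The last term is at most $\frac12\operatorname{tr}\Sigma$. Since $4\Phi\le\gamma$ and $48\Phi/\gamma\le10^{-5}$, it follows that $\operatorname{tr}\Sigma\le\mathbb E_\mu f_w$. ∎

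## C. Supporting Result for Subspace Mode

Consider a covering run in subspace mode. For the analysis we build a random hypothesis $h^*$, starting from the empty set. Call a step $t$ of the block *novel* if it launches a fitting probe with $\operatorname{dist}(\theta_t,V_{h^*})>\varepsilon/3$. Add each novel step to $h^*$ until $|h^*|=d\Lambda$.

The advice of the final $h^*$ at step $t$ depends only on its earlier elements, so it is determined by the past.

Keeping only poorly explained tasks is an idea of Balcan et al. (2015), and Yang et al. (2022) count such tasks with an elliptical potential. We apply these ideas to records that are individually much noisier.

**Lemma 4** *The expected number of novel steps is at most $d\Lambda+1$.*

**Proof** Let $n=d\Lambda$. Write the record of the $j$-th element of $h^*$ as $a_j+\xi_j$, where $a_j=\sqrt q\,\theta_t$. Set $\xi_j=0$ if there is no such element, and let $\Xi=[\xi_1,\dots,\xi_n]$.

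Membership in $h^*$ is decided before the probe's noise is drawn. For fixed unit vectors $x,y$, the quantity $x^\top\Xi y$ is thus a sum of noise terms with predictable coefficients whose squares sum to at most one. It is therefore $1$-sub-Gaussian.

The two unit spheres have $1/4$-nets of size at most $9^n$, and $\|\Xi\|$ is at most twice the maximum of $x^\top\Xi y$ over these nets (Vershynin, 2018, Sections 4.2 and 4.4). Hence $\|\Xi\|\le\sigma:=8\sqrt n$, except with probability $81^ne^{-8n}\le1/T$. It suffices to show that $|h^*|<n$ on this event.

Let $Z_j=[a_1,\dots,a_j]$, which has rank at most $\hat r$. Let $P_j$ project onto the orthogonal complement of the subspace built from the first $j$ records. The $(\hat r+1)$-st singular value of their matrix is at most $\sigma$, so $\|P_jZ_j\|\le2\sigma$.

With $M_j=\sigma^2I+Z_jZ_j^\top$, we get $\|P_jM_j^{1/2}\|^2\le5\sigma^2$. Novelty then gives

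$$\hat r\Lambda^2/9<\|P_ja_{j+1}\|^2\le320\,d\Lambda\;a_{j+1}^\top M_j^{-1}a_{j+1}.$$

For large $C_0$, each new element therefore multiplies $\det M_j$ by at least $1+\hat r/d\ge2^{\hat r/d}$. If there were $n$ elements, then $\det M_n/\det M_0\ge2^{\hat r\Lambda}$.

On the other hand, $Z_n$ has rank at most $\hat r$ and $\|Z_n\|_F^2\le T$. The ratio is thus at most $(1+T)^{\hat r}$, a contradiction. ∎

## D. Proof of Theorem 1

We first bound the regret of an arbitrary run. We then show that a well-tuned run is likely to last until the end of its block.

**Lemma 5** *Every run with budget $b$ has expected regret $\tilde O(b+dr\,\mathbb E\sum_t1/\rho_t)$, where the sum is over all its steps.*

**Proof** There are at most $2b/(\pi d\hat r)$ steps. Each spends at most $\pi\tau|\mathcal E|$ rounds on probes in expectation, so probes cost $\tilde O(b)$.

There are at most $2\pi b$ alarms. By (5) and Lemma 2(i),

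$$\mathbb E\sum_tc_t^2\le392\Big(2b+\tau\,\mathbb E\sum_t1/\rho_t\Big).$$

By (4), this bounds the regret outside probes up to a factor $2/\phi$. ∎

**Lemma 6** *For each block $i$ there are a tuning and a budget $b_i=2^j\cdot2dr\lesssim\min\{U_i,U_i'\}+D_idr$ with the following property. A run with these parameters that starts in block $i$ lasts until the end of the block with probability at least $1/2$.*

**Proof** Choose $\hat r,\hat K,\hat D$ by rounding $r_i,K_i,D_i$ up by at most a factor of two. Let $L=D_iN$, which bounds the length of the block, and let $W=\tau D_i(1+\ln T)$. Then $\tau\sum_t1/\rho_t\le W$. Since $r_i\le K_i\le D_i$ and $r_i\le d$,

$$W+r_i\Gamma+\ln|\mathcal H|\lesssim D_idr .\tag{6}$$

Let $X=\mathbb E\sum_tc_t^2$. Let $F$ count the flags of $h^*$, taken from Appendix B or C according to the mode.

Flagging a set of mass $s$ multiplies the unnormalized total weight by $1-s/2$. The total is always at least the weight of $h^*$. On every sample path, the flagged masses therefore sum to at most $2\ln|\mathcal H|+2F$.

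Apply Lemma 2(i) to each hypothesis with $a=(c-4\iota)_+/15$, and average under $p$. This gives

$$\mathbb E\sum_t(c_t-4\iota_t)_+^2\le1800\Big(\frac{2\ln|\mathcal H|+2\,\mathbb EF}\pi+W\Big).$$

Since $c^2\le2(c-4\iota)_+^2+32\iota^2$, Lemma 1 yields

$$X\le7200\,\frac{\ln|\mathcal H|+\mathbb EF}\pi+3600W+96\gamma\Gamma .\tag{7}$$

*Task-set mode.* Write $\Phi=\Phi_N(\mathcal T_i)$, and let $\gamma$ be the least power of two that is at least $\max\{2\hat r,10^7\Phi\}$. By (5), Lemma 2(ii), Lemma 3 and Lemma 1,

$$\mathbb EF/\pi\le\tfrac92\big(D_i\Phi+O(1)+2\gamma\Gamma+10^{-5}X\big)+3W .$$

After substitution in (7), the coefficient of $X$ on the right is below $1/2$. Thus

$$X\lesssim\ln|\mathcal H|/\pi+D_i\Phi+\gamma\Gamma+W .$$

By (6), $\gamma\Gamma\lesssim D_idr+D_i\Phi+\Phi r_i(d+K_i)$. By (3) and $r_i(d+K_i)\le2dD_i$, the last term is at most $r_i\sqrt{2d(d+K_i)L}$. With $H=r_i(d+K_i)$, we conclude that

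$$X\lesssim H/\pi+U_i+D_idr .$$

*Subspace mode.* Every advice satisfies

$$c^2-\iota^2\le\operatorname{dist}(\theta_t,V_h)^2+\hat r/\gamma .$$

By (5), a sound probe in a step that is not novel can flag $h^*$ only if $\varepsilon^2\le3\hat r/\gamma$. Lemmas 2(ii) and 4 give

$$\mathbb EF\le d\Lambda+1+\pi\big(6L\hat r/\gamma+3W\big).$$

Choose $\gamma\ge2\hat r$ of order $r_i+\sqrt{r_iL/(D_i+r_iK_i+r_id)}$. Then

$$\gamma\Gamma+L\hat r/\gamma\lesssim D_idr+\sqrt{r_iL(D_i+r_iK_i+r_id)}\lesssim D_idr+U_i' .$$

Here $\ln|\mathcal H|\lesssim d$. With $H=d$, inequality (7) gives

$$X\lesssim H/\pi+U_i'+D_idr .$$

*Choice of $\pi$ and $b_i$.* Use the mode corresponding to the smaller of $U_i$ and $U_i'$. Take $\pi$ of order $\min\{1/2,\sqrt{H/(dr_iL)}\}$. The quantity $\sqrt{dr_iHL}$ is the last term of $U_i$ or $U_i'$, respectively. So $X$, $W$, $\pi d\hat rL$, $\hat K$, $\hat D$, $\gamma$ and $1/\pi$ are all $\tilde O(\min\{U_i,U_i'\}+D_idr)$. These bounds do not depend on the budget or on the starting round.

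We can therefore choose $b_i$ of this order so that the tuning is allowed, $b_i>\pi d\hat rL$, and $b_i\ge9X+6W$. The step limit is then not reached in the block.

By (5) and Lemma 2(ii), the expected number of alarms from steps in the block is at most $\pi(\frac92X+3W)\le\pi b_i/2$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 1** Let $k_i=b_i/(2dr)$. Any $k_i$ consecutive cycles include a run with the parameters of Lemma 6.

If more than $nk_i$ cycles start in block $i$, then at least $n$ such runs started in the block and stopped before its end. This has probability at most $2^{-n}$. The expected number of cycles that start in block $i$ is thus at most $2k_i$.

Every cycle uses at least one round, so there are at most $T$ cycles. Each budget that occurs therefore has $\tilde O(1)$ tunings. The budgets of all runs in the first $k$ cycles sum to

$$\tilde O(dr)\sum_{j\ge0}2^j\lfloor k/2^j\rfloor=\tilde O(drk).$$

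Summing Lemma 5 over all runs gives

$$\mathbb ER_T\lesssim dr\sum_ik_i+dr\sum_{t=1}^T\frac1{\rho_t}\lesssim\sum_i\min\{U_i,U_i'\}+Sdr .\qquad∎$$

## E. Proof of Corollary 1

**Lemma 7** *Suppose that $|\langle\theta,\theta'-\theta\rangle|\ge\kappa_0\|\theta'-\theta\|$ for all $\theta,\theta'\in\mathcal T$. Suppose also that $\|\Sigma_\mu\|\ge\lambda$ whenever every atom of $\mu$ has mass below $1/2$. Then $\Phi_N(\mathcal T)\le\max\{1/\lambda,\,8/\kappa_0^2\}$.*

**Proof** We need only consider $\mu$ with $0<\|\Sigma\|<\min\{\lambda,\kappa_0^2/8\}$. Some $\theta_0$ then has mass at least $1/2$, so $\|m-\theta_0\|^2\le2\|\Sigma\|\le\kappa_0^2/4$. Hence $|\langle m,\theta-\theta_0\rangle|\ge\kappa_0\|\theta-\theta_0\|/2$ for all $\theta\in\mathcal T$. For independent $\theta,\theta'\sim\mu$,

$$m^\top\Sigma m=\tfrac12\mathbb E\langle m,\theta-\theta'\rangle^2\ge\tfrac12\mathbb E\langle m,\theta-\theta_0\rangle^2\ge\tfrac{\kappa_0^2}8\operatorname{tr}\Sigma .$$

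This bounds the third entry of (2). ∎

**Proof of Corollary 1** Distinct tasks in a block are at least $\kappa$ apart, so a volume comparison bounds $K_i$.

The first condition of Lemma 7 holds with $\kappa_0=\phi\kappa/2$. If every atom has mass below $1/2$, two independent draws differ with probability at least $1/2$. Then $\operatorname{tr}\Sigma\ge\kappa^2/4$, and we may take $\lambda=\kappa^2/(4r)$.

Thus $\Phi_N(\mathcal T_i)=O(r/\kappa^2)$. Substitute this in Theorem 1. ∎

## F. Proof of Theorem 2

We use the Gaussian chain rule throughout. The divergence between the histories generated by parameters $(\theta_t)$ and $(\theta'_t)$ is $\frac12\mathbb E\sum_t\langle x_t,\theta_t-\theta'_t\rangle^2$, with the expectation taken under the first.

### Part (a)

We hide a switch in a random time slot, as in Garivier and Moulines (2011).

Choose $\mu$ for which the minimum in (2) equals some $\Phi\ge\Phi_N(\mathcal T)/2$, and let $\sigma^2=\operatorname{tr}\Sigma$. Then $\Phi/N\le\sigma^2\le r/\Phi$. For large $C$, we have $\|m\|^2\ge\phi^2-\sigma^2\ge\phi^2/2$. The vector $\bar g=g(m)$ therefore satisfies

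$$\bar g^\top\Sigma\bar g\le\frac{2\sigma^2}{\phi^2\Phi}\le\frac{\sigma^2}2 .\tag{8}$$

*Choosing a scale.* The action $\bar g$ minimizes the one-round regret averaged over $\mu$. By (4), independent $\theta,\theta'\sim\mu$ satisfy

$$\mathbb E\|g(\theta)-g(\theta')\|^2\ge\phi\,\mathbb E\|g(\theta)-\bar g\|^2\ge\phi(\sigma^2-\bar g^\top\Sigma\bar g)\ge\phi\sigma^2/2 .$$

The middle inequality keeps only the component orthogonal to $\bar g$.

Let $\delta(\theta)$ be the radius of the smallest closed ball around $g(\theta)$ that contains $g(\theta')$ with probability above $1/2$. Any two such balls intersect, so $\mathbb E\delta^2\ge\phi\sigma^2/8$.

Now $\mathbb E\delta^2=\int_0^22s\Pr[\delta\ge s]\,ds$ and $\sigma^2\ge1/N$. Splitting the integral at $s^2=\phi\sigma^2/16$ gives a $\delta_0\le2$ for which $p=\Pr[\delta\ge\delta_0]$ satisfies $p\delta_0^2=\Omega(\sigma^2/\ln N)$.

For a small constant $\alpha$, put $k=\lceil1/p\rceil$ and $\ell=\lfloor\alpha^2\Phi/(k\sigma^2)\rfloor$. If $C$ is large in terms of $\alpha$, then

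$$\ell\ge1,\qquad k\ell\le N,\qquad\ell\delta_0^2=\Omega(\Phi/\ln N).$$

*Three environments.* Take a window of $N$ rounds, and split its first $k\ell$ rounds into $k$ slots of length $\ell$. Independently draw $\theta\sim\mu$, $\theta'\sim\mu(\,\cdot\mid\delta\ge\delta_0)$, and a uniform slot $j$.

- Environment A uses $\theta$ throughout.
- Environment B uses $\theta$ before slot $j$ and $\theta'$ from then on.
- The reference environment O uses $m$ throughout.

Let $R_A$ and $R_B$ be the expected regrets in A and B. We claim that $R_A+R_B=\Omega(\Phi/\ln N)$. We may assume $R_A\le\alpha^2\min\{\Phi,\ell\delta_0^2\}$.

Truncate the agent by making it play $\bar g$ from the moment $\sum_t\|x_t-\bar g\|^2$ would exceed $\alpha\Phi$. By (8) and $\|\Sigma\|\le1/\Phi$, the truncated agent always satisfies

$$\sum_{t\le k\ell}x_t^\top\Sigma x_t\le2k\ell\,\bar g^\top\Sigma\bar g+2\alpha=O(\alpha).$$

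Consider the joint law of $(\theta,\theta',j)$, the agent's randomness, and the truncated history through slot $j$. Under O, the actions are independent of $(\theta,\theta',j)$. Moreover, $\mathbb E(\theta'-m)(\theta'-m)^\top\preceq\Sigma/p$, and each slot has probability $1/k\le p$. The divergences from O to A and from O to B are thus $O(\alpha)$. By Pinsker's inequality, the laws under A and B are within $O(\sqrt\alpha)$ in total variation.

*Conclusion.* Let $E$ be the event that no truncation occurs through slot $j$, that $\|g(\theta)-g(\theta')\|\ge\delta_0$, and that

$$\sum_{t\in\text{slot }j}\|x_t-g(\theta)\|^2\le\ell\delta_0^2/4 .$$

Under A, inequality (4) gives $\mathbb E\sum_{t\le k\ell}\|x_t-\bar g\|^2=O(R_A+k\ell\sigma^2)=O(\alpha^2\Phi)$ for the original agent. By Markov's inequality, the first and third conditions fail with probability $O(\alpha)$. The second holds with probability at least $1/2$, by the definition of $\delta$.

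For small $\alpha$, the event $E$ thus has probability at least $1/4$ under B. On $E$, the original agent has $\sum_{t\in\text{slot }j}\|x_t-g(\theta')\|^2\ge\ell\delta_0^2/4$. By (4), $R_B=\Omega(\ell\delta_0^2)$, which proves the claim.

Finally, concatenate $\lfloor D/2\rfloor$ independent windows, choosing between A and B in each by a fair coin. The claim applies to each window conditionally on the past. ∎

### An information bound

Suppose that the task coordinates indexed by a set $J$ have the form $\pm\zeta\epsilon_a$, $a\in J$. The $\epsilon_a$ are independent uniform signs that stay fixed over time. The outer signs and all other coordinates are independent of $\epsilon$. Then

$$I(\epsilon;\text{history})\le\frac{\zeta^2}2\,\mathbb E\sum_t\sum_{a\in J}x_{t,a}^2 .\tag{9}$$

Indeed, by independence the left side is at most the sum over $a$ of the information about $\epsilon_a$ given all other variables that define the tasks. Each summand is at most the expected divergence to the environment with coordinate $a$ set to zero.

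### Part (b)

The construction attaches a faint label to each task. Labels make recognition cheap, but their directions are expensive to learn.

*The task set.* Let $k=2^\beta$ be the largest power of two that is at most $r/4$, and let $s_1,\dots,s_k$ list $\{\pm1\}^\beta$. Set

$$G=\lfloor k/\beta\rfloor,\quad p=\lfloor d/(2\beta)\rfloor,\quad n=\lfloor p^2/Q^2\rfloor,\quad\varepsilon^2=\tfrac1{20}\sqrt{k/N},\quad\kappa^2=Q\varepsilon^2/k .$$

The hypotheses give $Q\le p$ and $\beta\kappa^2\le\varepsilon^2\le1/20$.

For each $j\le G$, independently draw $M_j\in\mathbb R^{\beta p\times\beta}$. Its columns have disjoint supports of size $p$, filled with independent uniform entries $\pm p^{-1/2}$. Writing $\mathbf e_i$ for the coordinate vectors of $\mathbb R^k$, define

$$\theta_{ji}=\big(a,\ \kappa s_j,\ \varepsilon\mathbf e_i,\ \kappa M_js_i,\ 0\big)\in\mathbb R^d,\qquad j\le G,\ i\le k,$$

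where $a>0$ makes the norm one. This set has $Gk\le d$ elements and rank at most $1+\beta+k+G\beta\le r$.

*Its recognition cost.* Distinct tasks are unit vectors at least $2\kappa$ apart. So the first condition of Lemma 7 holds with $\kappa_0=\kappa$.

Suppose every atom of $\mu$ has mass below $1/2$. If no group $j$ has mass at least $3/4$, two independent draws lie in different groups with probability at least $1/4$. Otherwise they are distinct members of the heavy group $j$ with probability at least $3/16$.

In either case their projections onto a fixed $\beta$-dimensional space then differ by at least $2\kappa$. That space is the second coordinate block in the first case and the range of $M_j$ in the second. Hence $\|\Sigma_\mu\|\ge\kappa^2/(3\beta)$, and Lemma 7 gives

$$\Phi_N(\mathcal T)=O(\beta/\kappa^2)=O\big(\sqrt{rN}\,\log r/Q\big).\tag{10}$$

*The regret.* Present the groups in order. Group $j$ supplies $n$ tasks of $N$ rounds each, with independent uniform indices $i$. Thus $D=Gn$ has the stated order.

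Fix a group and write $M=M_j$. Let $v=(\varepsilon\mathbf e_i,\kappa Ms_i)$, and let $z_t$ be the restriction of $x_t$ to the coordinates of $v$. Define the loss of a task as $\sum_t\|z_t-v\|^2$. By (4), it is at most twice the task's regret.

We show that the group's expected loss is at least $nN\varepsilon^2/8$. Suppose it is smaller, and put $B=5N\varepsilon^2$. Since $\|v\|^2\le2\varepsilon^2$, the expected sum of $\|z_t\|^2$ over the group is at most $nB$. By (9), the information $I$ about $M$ in the history satisfies

$$I\le\frac{\kappa^2nB}{2p}\le\frac pQ .$$

Fix one task of the group. Within this task, truncate the agent so that $\sum_t\|z_t\|^2\le B$. Compare the true environment with a reference that has the same past but has $v=0$ during this task. Under the reference, $i$ is independent of $M$ and the actions, and these actions carry at most $I$ nats about $M$.

Let $z_t'$ be the part of $z_t$ in the coordinates of $Ms_i$, and put

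$$Z=\frac p{4B}\sum_t\langle z'_t,Ms_i\rangle^2 .$$

For fixed actions and fixed $i$, we have $\mathbb E_Me^Z\le\sqrt2$. This follows from convexity and the bound $\mathbb Ee^{\xi^2/4}\le\sqrt2$ for $1$-sub-Gaussian $\xi$. The Donsker–Varadhan inequality now gives $\mathbb EZ\le1+I$ under the reference.

The divergence from the reference to the true environment is therefore at most

$$\frac{\varepsilon^2B}k+\frac{4\kappa^2B(1+I)}p\le\frac1{80}+\frac1{20}\Big(\frac Qp+1\Big)<\frac18 .$$

By Pinsker's inequality, the truncated agent identifies $i$ with probability at most $1/k+1/4\le1/2$.

If the original agent's loss on the task is below $N\varepsilon^2/4$, then no truncation occurs. In that case the average of the $z_t$ is within $\varepsilon/2$ of $v$, which identifies $i$. So each task has expected loss at least $N\varepsilon^2/8$, a contradiction.

The total expected regret is thus $\Omega(DN\varepsilon^2)=\Omega(D\sqrt{rN})$ for some realization. The second expression in the theorem follows from (10) and the value of $D$. ∎

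### Part (c)

Consider the $r$ tasks $(\sqrt{1-\varepsilon^2},\varepsilon\mathbf e_i)$, $i\le r$, with $\varepsilon^2=\sqrt{r/N}$. The uniform distribution has $\operatorname{tr}\Sigma\ge\varepsilon^2/2$, $\|\Sigma\|=\varepsilon^2/r$ and $m^\top\Sigma m=0$. Thus $\Phi_N\ge\sqrt{rN}/2$, and part (a) gives the first term.

For the other terms, we recall the standard single-task bound. Hold $\theta=(\sqrt{1-\varepsilon^2},\varepsilon u)$ for $n\ge p^2$ rounds, where $u$ is uniform on $\{\pm p^{-1/2}\}^p$ and $\varepsilon^2=p/(4\sqrt n)$. Let $z_t$ be the restriction of $x_t$ to the coordinates of $u$, and suppose that $\mathbb E\sum_t\|z_t-\varepsilon u\|^2\le n\varepsilon^2/4$.

Then $\mathbb E\sum_t\|z_t\|^2\le3n\varepsilon^2$, so (9) bounds the information about $u$ by $3p/32$. Yet the signs of the average of the $z_t$ have an expected error rate of at most $1/4$. By Fano's inequality this requires more than $p/8$ nats, a contradiction. The regret is therefore $\Omega(p\sqrt n)$.

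Now use $K$ independent such parameters with $p=r-1$, holding each for $\lfloor D/K\rfloor$ tasks. This gives $\Omega(r\sqrt{KDN})$. Using $r$ independent parameters with $p=d-1$, each held for $\lfloor D/r\rfloor$ tasks, gives $\Omega(d\sqrt{rDN})$. The largest of the three bounds is at least a third of their sum. ∎
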